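# Polylogarithmic oracle complexity of Lipschitz monotone equilibrium problems in finite-dimensional Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many evaluations of the bifunction $f$ are needed to solve an equilibrium problem on a bounded, closed and convex subset of a Hadamard space. An evaluation at $x$ returns the convex function $f(x,\cdot)$. Suppose that $f$ is monotone and Lipschitz continuous in its second argument. We prove that in any space of dimension at most $n$, the relative Minty gap can be reduced to $\varepsilon$ with $(208\,n^3\ln^2(12/\varepsilon))^n$ evaluations. No lower curvature bound, local compactness, smoothness or strong monotonicity is required. In every infinite-dimensional Hadamard space, the worst-case number for deterministic methods is of order $\varepsilon^{-2}$, so no intermediate behavior occurs. For pseudo-monotone bifunctions, such methods need a power of $1/\varepsilon$ already in a binary tree. Finally, when the monotone bifunction is Lipschitz in both arguments, a regularized version of our method converges strongly to the solution nearest to a given point. The bounds count evaluations, not the cost of the auxiliary convex problems.

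**Keywords** Equilibrium problem · Hadamard space · Helly's theorem · Level method · Monotone bifunction · Oracle complexity

**Mathematics Subject Classification** 90C33 · 90C60 · 53C23

## 1 Preliminaries

A geodesic in a metric space $(X,d)$ is an isometric image of a compact interval. When $x$ and $y$ are joined by exactly one geodesic, $(1-s)x\oplus sy$ stands for its point at distance $s\,d(x,y)$ from $x$. A *Hadamard space* is a complete, uniquely geodesic space in which

$$d^2((1-s)x\oplus sy,z)\le(1-s)d^2(x,z)+s\,d^2(y,z)-s(1-s)d^2(x,y)\tag{1.1}$$

for all $x,y,z\in X$ and $s\in[0,1]$. Convexity of sets and functions is understood along geodesics. We write $\overline{\mathrm{co}}\,C$ for the smallest closed and convex set containing $C$.

**Definition 1.1** The *dimension* of a Hadamard space is the supremum of the covering dimensions of its compact subsets.

This is the geometric dimension of Kleiner (1999). For Hadamard manifolds, Euclidean buildings and CAT(0) cube complexes, it is the usual dimension. Every nontrivial $\mathbb R$-tree has dimension one. This includes $\mathbb R^m$ with the radial metric, which is not locally compact for $m\ge2$.

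Three known results will be used.

**Lemma 1.2** (see Bačák 2014, Chapter 2) *Let $C$ be a nonempty, closed and convex subset of a Hadamard space $X$.*

(i) *The function $d(\cdot,C)$ is convex. Each $x\in X$ has a unique nearest point $P_C(x)$ in $C$, and $d^2(x,P_C(x))+d^2(P_C(x),y)\le d^2(x,y)$ for all $y\in C$.*

(ii) *A decreasing sequence of nonempty, bounded, closed and convex sets has nonempty intersection. Hence, if $C$ is bounded, every convex Lipschitz function on $C$ attains its minimum.*

**Theorem 1.3** (Helly's theorem; see Ivanov 2014, Theorem 1.1) *Consider $n+2$ convex sets in a Hadamard space of dimension at most $n$. If every $n+1$ of them have a common point, then all of them do.*

**Theorem 1.4** (see Kleiner 1999, Theorem A) *Let $X$ be a Hadamard space of dimension at least $m$. For each $c>1$, some nonempty open subset of $\mathbb R^m$ has a $c$-bi-Lipschitz embedding into $X$.*

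From now on, $X$ is a Hadamard space and $K\subset X$ is closed and convex, with diameter $R\in(0,\infty)$. Given $M>0$, we consider the following conditions on $f:K\times K\to\mathbb R$.

- **A1:** $f(x,x)=0$ for all $x\in K$.
- **A2:** $f(x,\cdot)$ is convex and $M$-Lipschitz for all $x\in K$.
- **A3:** $f$ is *monotone*, that is, $f(x,y)+f(y,x)\le0$ for all $x,y\in K$.
- **A4:** $f(\cdot,y)$ is $M$-Lipschitz for all $y\in K$.

Our main theorem uses only A1–A3. A weakening of A3 is *pseudo-monotonicity*, which asks that $f(y,x)\le0$ whenever $f(x,y)\ge0$.

A solution of the equilibrium problem $EP(f,K)$ is a point $x^*\in K$ with $f(x^*,y)\ge0$ for all $y\in K$, and $S(f,K)$ is the set of solutions. Accuracy is measured by the *Minty gap* and the *residual*,

$$\operatorname{gap}(x)=\sup_{y\in K}f(y,x),\qquad \operatorname{res}(x)=-\min_{y\in K}f(x,y).$$

Both are nonnegative, and the solutions are the zeros of the residual. The usual extragradient step relates the two.

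**Lemma 1.5** *Assume A1, A2 and A4. From the function $f(x,\cdot)$ one can determine $y\in K$ with $f(y,x)\ge\operatorname{res}(x)^2/(4MR)$. If A3 also holds, then*

$$\operatorname{gap}(x)\le\operatorname{res}(x)\le2\sqrt{MR\operatorname{gap}(x)}.\tag{1.2}$$

**Proof** Let $r=\operatorname{res}(x)$, let $y'$ minimize $f(x,\cdot)$, and put $s=r/(2MR)\le1/2$ and $y=(1-s)x\oplus sy'$. Then

$$0=f(y,y)\le(1-s)f(y,x)+s(-r+sMR)=(1-s)f(y,x)-\frac{r^2}{4MR}.$$

This gives the first claim and the right inequality in (1.2). The left one follows from A3. □

An *evaluation* at $x\in K$ reveals the function $f(x,\cdot)$. A *method* is a deterministic rule which knows $K$, $M$ and $\varepsilon$, makes evaluations adaptively, and outputs a point of $K$. Let $N(K,\varepsilon)$ be the least number of evaluations with which some method achieves $\operatorname{gap}(x)\le\varepsilon MR$ for every $f$ satisfying A1–A3. Let $N_X(\varepsilon)$ be the supremum of $N(K,\varepsilon)$ over all $K\subset X$ as above.

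We now review earlier work. Proximal methods for equilibrium problems in Hadamard spaces were studied by Kumam and Chaipunya (2018) and Khatibzadeh and Mohebbi (2021), and for strongly quasiconvex bifunctions by Després and Pischke (2026). Iusem and Mohebbi (2020) gave an extragradient method which accesses $f$ only through evaluations, by minimizing regularizations of the functions $f(x,\cdot)$ and projecting onto their sublevel sets. For pseudo-monotone $f$, they proved Δ-convergence of this method and strong convergence of a Halpern-type variant. They did not estimate how many evaluations are needed.

In linear spaces this question has a classical answer with two regimes. Projection methods need $O(\varepsilon^{-2})$ steps in any Hilbert space, whereas cutting plane methods need $O(n\ln(1/\varepsilon))$ steps in $\mathbb R^n$ (see Nemirovski and Yudin 1983; Nemirovski et al. 2010).

The fast regime rests on volumes, and volumes depend on curvature. Rusciano (2018) used Helly's theorem to obtain a cutting plane method for minimization on Hadamard manifolds. In curvature $-\kappa$, its bound contains a factor of order $1+R\sqrt\kappa$. Criscitiello and Boumal (2023) showed that such a factor is unavoidable, up to logarithms, for methods which receive only values and subgradients. Curvature-free bounds are known for minimization when global minorants given by Busemann functions are available (Goodwin et al. 2024; Criscitiello and Kim 2025). For nonsmooth objectives in general spaces, these bounds are polynomial in $1/\varepsilon$, although Criscitiello and Kim obtain faster rates in hyperbolic space.

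We prove that a fast regime exists for monotone equilibrium problems in every finite-dimensional Hadamard space, and in no other Hadamard space. For $\varepsilon\in(0,1)$ and $n\ge1$,

$$N_X(\varepsilon)\le\Big(208\,n^3\ln^2\frac{12}{\varepsilon}\Big)^n\quad\text{if }\dim X\le n,$$

$$\Big\lfloor\frac1{49\varepsilon^2}\Big\rfloor\le N_X(\varepsilon)\le\frac1{\varepsilon^2}+1\quad\text{if }\dim X=\infty.$$

We know of no earlier bound for A1–A3 in this generality which grows more slowly than every power of $1/\varepsilon$.

The proof has to do without volumes, hyperplanes and an objective function whose values could be compared. Instead, monotonicity provides a point $a$, which we call an anchor, at which all the functions $f(x,\cdot)$ still to be revealed are bounded above by a small number. In a thin convex shell at some distance from $a$, one can move toward $a$ almost for free, so the problem on the shell behaves as if it had one dimension fewer. We repeat the construction inside the shell. After $n$ repetitions, Helly's theorem shows that one evaluation is enough. The use of level sets of a model comes from Lemaréchal et al. (1995), and the use of accuracy certificates from Nemirovski et al. (2010).

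Section 2 presents the method and proves the finite-dimensional bound. Section 3 treats infinite dimension. It also shows that no polylogarithmic bound holds under the pseudo-monotonicity assumptions of Iusem and Mohebbi (2020), even in dimension one. Section 4 gives a strongly convergent version under A1–A4.

Some comments on scope are in order. Like the center of gravity method, ours is efficient in the information it uses. Its auxiliary convex problems, which involve closed convex hulls, are assumed to be solved exactly, and we make no claim about their arithmetic cost. We do not claim that the exponent $2n$ is optimal. Finally, the bifunction associated with a vector field on a curved manifold is in general not convex in its second argument (see Kristály et al. 2016), in which case our results do not apply to it.

## 2 Level method with anchors and polylogarithmic complexity

In this section $\dim X\le n$ with $n\ge1$, the bifunction $f$ satisfies A1–A3, and $\varepsilon\in(0,1)$. After rescaling $d$ and $f$, we assume that $M=R=1$. Put

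$$\theta=\frac1{8n},\qquad\delta=\frac\theta3,\qquad q_k=(1-4\theta)^{-k}.$$

By Bernoulli's inequality, $1\le q_k\le2$ and $(1-3\theta)^k\ge1/2$ for $0\le k\le n$.

For a nonempty finite set $E$ of evaluated points, let

$$F_E(y)=\max_{x\in E}f(x,y).$$

This function is convex and 1-Lipschitz. Given a nonempty, closed and convex $D\subset K$, we call $E$ an *$\eta$-certificate for $D$* if $E\subset D$ and $F_E\ge-\eta$ on $D$.

The first two lemmas hold in any dimension. The separation argument in the first is that of Fan et al. (1957).

**Lemma 2.1** *From an $\eta$-certificate for $D$ one can determine, with no further evaluations, a point $b\in D$ such that $f(y,b)\le\eta$ for all $y\in D$.*

**Proof** Let $E=\{x_1,\dots,x_m\}$ be the certificate, and consider

$$V=\{v\in\mathbb R^m:\text{ there is }y\in D\text{ with }v_j\ge f(x_j,y)+\eta\text{ for all }j\}.$$

By A2 the set $V$ is convex, and it misses the open negative orthant. Separating these two sets, we get $\mu_j\ge0$ with $\sum_j\mu_j=1$ and $\sum_j\mu_jf(x_j,y)\ge-\eta$ for all $y\in D$.

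Discard the points with zero weight. Put $b_1=x_1$ and $b_j=(1-s_j)b_{j-1}\oplus s_jx_j$, where $s_j=\mu_j/(\mu_1+\dots+\mu_j)$. The last of these points, $b$, lies in $D$. By A2 and A3,

$$f(y,b)\le\sum_j\mu_jf(y,x_j)\le-\sum_j\mu_jf(x_j,y)\le\eta\qquad\forall y\in D.\qquad\square$$

**Lemma 2.2** *Let $A,C\subset K$ be nonempty and let $p\in\overline{\mathrm{co}}(A\cup C)$. There is $w\in[0,1]$ such that every convex Lipschitz function $h:K\to\mathbb R$ satisfies*

$$h(p)\le w\sup_Ah+(1-w)\sup_Ch.$$

**Proof** The set of points of $K$ which admit such a $w$ contains $A\cup C$. If $p$ and $p'$ admit $w$ and $w'$, then $(1-s)p\oplus sp'$ admits $(1-s)w+sw'$, so this set is convex. It is closed because $[0,1]$ is compact and each $h$ is continuous. □

The method is recursive, and its inputs are of the following kind.

**Definition 2.3** A *task of depth $k$*, where $0\le k\le n$, consists of a nonempty, closed and convex set $D\subset K$, *anchors* $a_1,\dots,a_k\in K$, and a tolerance $\eta\ge(1-3\theta)^k\varepsilon$. We write $A=\overline{\mathrm{co}}\{a_1,\dots,a_k\}$. For $k=0$ we have $A=\emptyset$, and we require $D=K$. For $k\ge1$ we put $t=\min_{y\in D}d(y,A)$ and require:

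- **T1:** There are convex sets $G_1,\dots,G_k\subset K$ such that $D=G_1\cap\dots\cap G_k$ and $a_i\in G_j$ whenever $i\ne j$.
- **T2:** $t\ge(\varepsilon/12)^k$, and $d(y,A)\le(1+\delta)t$ for all $y\in D$.
- **T3:** $f(x,a)\le q_k\eta$ for all $x\in D$ and $a\in A$.

The *Level Method with Anchors* (LMA) receives a task and returns a finite set of evaluated points.

**0. Terminal case:** If $k=n$, take $z\in\operatorname{Argmin}_{y\in D}d(y,A)$, evaluate at $z$, and return $\{z\}$.

**1. Initialization:** If $k<n$, evaluate at any $x\in D$, and put $E=\{x\}$ and $\Gamma=1$.

**2. Iterative step:** If $\Gamma\le\eta$, return $E$. Otherwise do the following.

(a) Let $b$ be the point obtained by Lemma 2.1 from the $\Gamma$-certificate $E$ for $D$. If $k=0$, put $z=b$. If $k\ge1$, put $B=\overline{\mathrm{co}}(A\cup\{b\})$ and take

$$z\in\operatorname*{Argmin}_{y\in D}\Big\{\frac{d(y,A)}t+\frac{d(y,B)}\Gamma\Big\}.\tag{2.1}$$

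Evaluate at $z$, add $z$ to $E$, and put $A'=\overline{\mathrm{co}}(A\cup\{z\})$.

(b) Let

$$Q=\{y\in D:F_E(y)\le-(1-\theta)\Gamma\}.\tag{2.2}$$

If $Q=\emptyset$, go to (c). Otherwise define

$$H=\overline{\mathrm{co}}(A\cup Q),\qquad t'=\min_{y\in D\cap H}d(y,A'),\tag{2.3}$$

$$D'=\{y\in D\cap H:d(y,A')\le(1+\delta)t'\},\qquad\eta'=(1-3\theta)\Gamma.\tag{2.4}$$

Apply LMA to $D'$ with anchors $a_1,\dots,a_k,z$ and tolerance $\eta'$. Add the returned points to $E$ and repeat (b).

(c) Replace $\Gamma$ by $(1-\theta)\Gamma$ and repeat Step 2.

We call one pass through (a)–(c) a *stage*, and one pass through (b) with $Q\neq\emptyset$ a *round*. During every stage,

$$\varepsilon/2\le\eta<\Gamma\le1.\tag{2.5}$$

We begin with the terminal case. This is the only place where the dimension is used.

**Proposition 2.4** *For a task of depth $n$, the returned set $\{z\}$ is an $\eta$-certificate for $D$.*

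**Proof** Fix $y\in D$, and put $A_y=\overline{\mathrm{co}}(A\cup\{y\})$ and $A_z=\overline{\mathrm{co}}(A\cup\{z\})$. Consider the $n+2$ convex sets

$$G_1,\ \dots,\ G_n,\ A_y,\ A_z.$$

By T1, the point $a_i$ lies in all of them except possibly $G_i$. The point $z$ lies in all except possibly $A_y$, and $y$ lies in all except possibly $A_z$. By Theorem 1.3, there is $p\in D\cap A_y\cap A_z$.

Apply Lemma 2.2 to $p\in A_z$. Since $d(z,A)=t$, we get $w\in[0,1]$ with

$$t\le d(p,A)\le(1-w)t,\qquad d(p,z)\le w.$$

As $t>0$, it follows that $w=0$ and $p=z$. Therefore $z\in A_y$.

Now apply Lemma 2.2 to $z\in A_y$. By T2 and T3, there is $w\in[0,1]$ with

$$t=d(z,A)\le(1-w)(1+\delta)t,\qquad0=f(z,z)\le2w\eta+(1-w)f(z,y).$$

The first inequality gives $w/(1-w)\le\delta$. The second then gives $f(z,y)\ge-2\delta\eta\ge-\eta$. □

The next result explains the choice (2.1). The point $z$ is almost as good an anchor as $b$, and the enlarged hull $A'$ comes close to $D$ only near $z$.

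**Proposition 2.5** *Consider a stage for a task of depth $k<n$, and suppose that $E$ is a $\Gamma$-certificate for $D$ when the stage starts.*

(i) *$f(x,a)\le(q_k+\delta)\Gamma$ for all $x\in D$ and $a\in A'$.*

(ii) *If $k\ge1$, then $d(y,A')\ge\frac13\min\{t,\Gamma\}\,d(y,z)$ for all $y\in D$.*

**Proof** For $k=0$ we have $A'=\{b\}$, and (i) follows from Lemma 2.1. Let $k\ge1$, and let $h$ be the function minimized in (2.1). It is convex and vanishes on $A$. Since $b,z\in D$, T2 yields

$$1+\frac{d(z,B)}\Gamma\le h(z)\le h(b)\le1+\delta.\tag{2.6}$$

(i) Fix $x\in D$. By T3, (2.5) and Lemma 2.1, we have $f(x,\cdot)\le q_k\Gamma$ on $A\cup\{b\}$, and hence on $B$. By (2.6), $d(z,B)\le\delta\Gamma$, so $f(x,z)\le(q_k+\delta)\Gamma$. This bound thus holds on $A\cup\{z\}$, and hence on $A'$.

(ii) Put $m=\min\{t,\Gamma\}\le1$, $p=P_{A'}(y)$ and $s=d(y,p)$. Lemma 2.2 provides $w$ with $h(p)\le(1-w)h(z)$ and $d(p,z)\le w$. The function $h$ is $(2/m)$-Lipschitz and $z$ minimizes it on $D$, so

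$$h(z)\le h(y)\le(1-w)h(z)+\frac{2s}m.$$

Since $h(z)\ge1$, we get $w\le2s/m$. Thus $d(y,z)\le s+w\le3s/m$. □

**Proposition 2.6** *Under the hypotheses of Proposition 2.5, consider a round which starts with $E\subset D$.*

(i) *$F_E\le-(1-2\theta)\Gamma$ on $D\cap H$.*

(ii) *The set $D'$, the anchors $a_1,\dots,a_k,z$ and the tolerance $\eta'$ form a task of depth $k+1$.*

**Proof** (i) If $k=0$, then $H=Q$ and the claim is clear. Let $k\ge1$ and $y\in D\cap H$, and take $w$ from Lemma 2.2 with $C=Q$. By T2,

$$t\le d(y,A)\le(1-w)(1+\delta)t,$$

so $w\le\delta$. Since $E\subset D$, T3 and (2.5) give $F_E\le2\Gamma$ on $A$. Therefore

$$F_E(y)\le2w\Gamma-(1-w)(1-\theta)\Gamma\le-(1-\theta)\Gamma+3\delta\Gamma=-(1-2\theta)\Gamma.$$

(ii) The set $D\cap H$ contains $Q$, so $D'$ is nonempty. It is closed and convex by Lemma 1.2(i). Also, $\eta'>(1-3\theta)\eta\ge(1-3\theta)^{k+1}\varepsilon$.

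For T1, put

$$G_{k+1}=\{y\in H:d(y,A')\le(1+\delta)t'\}.$$

This set is convex and contains $a_1,\dots,a_k$, and $D'=D\cap G_{k+1}$. The new anchor $z$ lies in $D$, and hence in $G_1,\dots,G_k$.

For T2, the upper bound is part of (2.4). To bound $t'$ from below, let $y\in D\cap H$. Since $z\in E$, item (i) gives $f(z,y)\le-\Gamma/2$, so $d(y,z)\ge\Gamma/2$ by A1 and A2. If $k=0$, this shows that $t'\ge\varepsilon/4$. If $k\ge1$, Proposition 2.5(ii), T2 and (2.5) give

$$t'\ge\frac\Gamma6\min\{t,\Gamma\}\ge\Big(\frac\varepsilon{12}\Big)^{k+1}.$$

For T3, note that $(1+\theta)(1-4\theta)\le1-3\theta$. Hence

$$(q_k+\delta)\Gamma\le q_k\,\frac{1+\theta}{1-3\theta}\,\eta'\le q_{k+1}\eta',$$

and Proposition 2.5(i) applies. □

We can now prove that the method terminates and count its evaluations.

**Proposition 2.7** *Let $\lambda=\ln(12/\varepsilon)$. For every task of depth $k$, LMA is well defined and returns an $\eta$-certificate for $D$ after at most $(208\,n^3\lambda^2)^{n-k}$ evaluations.*

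**Proof** We use downward induction on $k$. The case $k=n$ is Proposition 2.4. Let $k<n$.

By A1 and A2, the initial set $E$ is a 1-certificate for $D$. Suppose that a stage starts with a $\Gamma$-certificate. By Proposition 2.6(ii) and the induction hypothesis, each round adds to $E$ an $\eta'$-certificate for $D'\subset D$. In particular, the inclusion $E\subset D$ is preserved.

Consider two consecutive rounds of this stage, and mark the objects of the second with a tilde. Since $E\subset\tilde E$, we have $\tilde Q\subset Q$ and $\tilde H\subset H$. By the outcome of the first round and Proposition 2.6(i),

$$F_{\tilde E}\ge-(1-3\theta)\Gamma\ \text{ on }D',\qquad F_{\tilde E}\le-(1-2\theta)\Gamma\ \text{ on }D\cap\tilde H.$$

Thus $D\cap\tilde H$ is a subset of $D\cap H$ which misses $D'$. The set $A'$ is fixed during the stage, so (2.4) gives

$$\tilde t'\ge(1+\delta)t'.$$

All values of $t'$ lie in $[(\varepsilon/12)^n,1]$. Hence the number of rounds in the stage is at most

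$$J:=1+\frac{n\lambda}{\ln(1+\delta)}\le1+(24n+1)n\lambda\le26n^2\lambda-1,$$

where we used $\ln(1+\delta)\ge\delta/(1+\delta)$ and $\lambda>2$.

The stage therefore ends with $Q=\emptyset$. At that moment $E$ is a $(1-\theta)\Gamma$-certificate for $D$, as the next stage requires. By (2.5), the number of stages is at most

$$P:=1+8n\ln(2/\varepsilon)\le8n\lambda-1.$$

After the last stage we have $\Gamma\le\eta$, so $E$ is an $\eta$-certificate.

If each task of depth $k+1$ takes at most $T\ge1$ evaluations, the present task takes at most

$$1+P(1+JT)\le(P+1)(J+1)T\le208\,n^3\lambda^2\,T.\qquad\square$$

Our main result follows. We state it without the normalization $M=R=1$.

**Theorem 2.8** *Let $X$ be a Hadamard space of dimension at most $n$, where $n\ge1$. Let $K\subset X$ be closed and convex with diameter $R\in(0,\infty)$, let $f$ satisfy A1–A3, and let $\varepsilon\in(0,1)$. Then LMA, followed by Lemma 2.1, finds $x\in K$ with*

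$$f(y,x)\le\varepsilon MR\qquad\forall y\in K$$

*using at most $\big(208\,n^3\ln^2(12/\varepsilon)\big)^n$ evaluations.*

*If A4 also holds, then $\big(208\,n^3\ln^2(48/\varepsilon^2)\big)^n$ evaluations suffice to find $x\in K$ with $f(x,y)\ge-\varepsilon MR$ for all $y\in K$.*

**Proof** Apply Proposition 2.7 to the task of depth 0 with $\eta=\varepsilon$, and apply Lemma 2.1 to the resulting certificate. For the second statement, replace $\varepsilon$ by $\varepsilon^2/4$ and use (1.2). □

The theorem applies in particular to zero-sum games.

**Corollary 2.9** *Let $U$ and $V$ be bounded, closed and convex subsets of Hadamard spaces whose dimensions add up to at most $n$, and let $R>0$ be the diameter of $U\times V$. Let $L:U\times V\to\mathbb R$ be $M$-Lipschitz, convex in its first argument and concave in its second. For $\varepsilon\in(0,1)$, one can find $(\bar u,\bar v)$ with*

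$$\sup_{v\in V}L(\bar u,v)-\inf_{u\in U}L(u,\bar v)\le\sqrt2\,\varepsilon MR$$

*from at most $\big(208\,n^3\ln^2(12/\varepsilon)\big)^n$ pairs of partial functions $L(\cdot,v)$ and $L(u,\cdot)$.*

**Proof** The product of the two spaces is a Hadamard space of dimension at most $n$. The bifunction $f((u,v),(u',v'))=L(u',v)-L(u,v')$ satisfies A1–A3 with constant $\sqrt2M$. Its Minty gap at $(\bar u,\bar v)$ is the left-hand side above. □

## 3 Infinite dimension and pseudo-monotone bifunctions

In this section we show that neither finite dimension nor monotonicity can be dropped from Theorem 2.8. We first record the standard level method estimate, which carries over to all Hadamard spaces.

**Proposition 3.1** *Every Hadamard space $X$ satisfies $N_X(\varepsilon)\le\varepsilon^{-2}+1$.*

**Proof** Let $M=R=1$ and take $x^0\in K$. Define

$$Q_j=\{y\in K:f(x^i,y)\le-\varepsilon\text{ for }0\le i\le j\},$$

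and put $x^{j+1}=P_{Q_j}(x^j)$ as long as $Q_j\neq\emptyset$. By A1 and A2, each step has length at least $\varepsilon$. If $y\in Q_j$, Lemma 1.2(i) gives $d^2(x^{i+1},y)\le d^2(x^i,y)-\varepsilon^2$ for $0\le i\le j$, so $(j+1)\varepsilon^2\le1$. Hence some $Q_j$ is empty after at most $\varepsilon^{-2}+1$ evaluations, and Lemma 2.1 applies. □

For the converse we adapt the resisting oracle of Nemirovski and Yudin (1983). As in Criscitiello and Boumal (2023), distance functions replace linear functions.

**Proposition 3.2** *If $\dim X=\infty$, then $N_X(\varepsilon)\ge\lfloor1/(49\varepsilon^2)\rfloor$.*

**Proof** Let $m=\lfloor1/(49\varepsilon^2)\rfloor$, which we may assume positive, and put $\tau=1/(8\sqrt m)$. In $\mathbb R^m$, consider the points $s\sqrt m\,e_i$ and $\sigma/\sqrt m$, where $1\le i\le m$, $s\in\{\pm1\}$ and $\sigma\in\{\pm1\}^m$.

Rescaling the metric does not change $N_X$. By Theorem 1.4, we may therefore assume that $X$ contains corresponding points $u_i^s$ and $p_\sigma$ whose mutual distances differ from the Euclidean ones by at most $\tau$. Let $K$ be the closed convex hull of the points $p_\sigma$. Since balls are convex, $R\le2+\tau\le17/8$.

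The functions $h_i^s=d(\cdot,u_i^s)-\sqrt m$ are convex and 1-Lipschitz. They satisfy

$$h_i^{1}+h_i^{-1}\ge-\tau,\qquad h_i^{\sigma_i}(p_\sigma)\le\sqrt{m-1}-\sqrt m+\tau\le-3\tau.\tag{3.1}$$

Take a method which makes at most $m-1$ evaluations, at distinct points without loss of generality. Let $x_1,\dots,x_r$ be these points, followed by the output if it is a new point, so that $r\le m$. When $x_j$ is presented, choose $(i_j,s_j)$ maximizing $h_i^s(x_j)$ over both signs and all $i\notin\{i_1,\dots,i_{j-1}\}$. Put

$$g_j=\max_{l\le j}h_{i_l}^{s_l},\qquad f(x_j,\cdot)=g_j-g_j(x_j).$$

At the end, put $g=g_r$, and $f(x,\cdot)=g-g(x)$ for all other $x\in K$.

The choice of $(i_j,s_j)$ and (3.1) give $g(x_j)=g_j(x_j)\ge-\tau/2$. Hence $f(x,y)\le g(y)-g(x)$ for all $x,y\in K$, and $f$ satisfies A1–A3 with $M=1$.

Choose $\sigma$ with $\sigma_{i_l}=s_l$ for all $l$. By (3.1), $g(p_\sigma)\le-3\tau$, so $p_\sigma$ is none of the points $x_j$. The output $\hat x$ therefore satisfies

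$$\operatorname{gap}(\hat x)\ge f(p_\sigma,\hat x)=g(\hat x)-g(p_\sigma)\ge\frac5{16\sqrt m}>\frac R{7\sqrt m}\ge\varepsilon R.\qquad\square$$

Combining these propositions with Theorem 2.8, we obtain a dichotomy.

**Theorem 3.3** *For a Hadamard space $X$ with more than one point, the following are equivalent.*

(i) *$X$ has finite dimension.*

(ii) *$N_X(\varepsilon)=O(\ln^c(1/\varepsilon))$ as $\varepsilon\to0$, for some $c>0$.*

(iii) *$\liminf_{\varepsilon\to0}\varepsilon^2N_X(\varepsilon)=0$.*

*If these conditions fail, then $N_X(\varepsilon)$ is of exact order $\varepsilon^{-2}$.*

We turn to pseudo-monotonicity. In $\mathbb R^n$, it is as good as monotonicity for finding a small residual, as the next remark shows. A similar combination of extragradient steps and cutting planes is used by Anagnostides et al. (2025).

**Remark 3.4** Let $K\subset\mathbb R^n$ be a convex body, and let $f$ be pseudo-monotone and satisfy A1, A2 and A4, with $M=R=1$. A solution $x^*$ exists by Fan (1972). Let $c$ be the center of gravity of the current localization set, which is initially $K$.

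If $\operatorname{res}(c)>\varepsilon$, Lemma 1.5 gives $y$ with $f(y,c)>\varepsilon^2/4$. Since $f(y,x^*)\le0$, the convex set $\{f(y,\cdot)\le\varepsilon^2/8\}$ contains $x^*+\frac{\varepsilon^2}8(K-x^*)$, and it misses $c$. A cut through $c$ which keeps this set multiplies the volume of the localization set by at most $1-1/e$ (Grünbaum 1960). Thus a point with residual at most $\varepsilon$ is found after $O(n\ln(2/\varepsilon))$ evaluations.

This fails in Hadamard spaces, already in dimension one.

**Theorem 3.5** *Let $N\ge1$, let $K$ be the rooted binary tree of depth $2N$ with unit edges, and let $M=6N$. For every method which makes at most $N$ evaluations, there is a pseudo-monotone $f$ satisfying A1, A2 and A4, with $S(f,K)\ne\emptyset$, for which the output $\hat x$ satisfies*

$$\operatorname{gap}(\hat x)\ge\frac{MR}{24N},\qquad\operatorname{res}(\hat x)\ge\frac{MR}{24N^2}.$$

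**Proof** Put $m=2N$, so that $R=2m$ and $MR=24N^2$. We first associate a bifunction with each path $v_0,\dots,v_m$ from the root to a leaf.

Let $g=d(\cdot,v_m)$. Let $u(x)$ be the distance from $v_0$ to the projection of $x$ onto the path; this function is 1-Lipschitz. For each integer $j\ge0$, let $T_j$ be the subtree rooted at $v_{\min\{j,m\}}$, and let $\psi_j=d(\cdot,T_j)$. Define $\psi_s$ for real $s\ge0$ by linear interpolation in $s$, and put

$$f(x,y)=\psi_{u(x)+1}(y)-\psi_{u(x)+1}(x).$$

Conditions A1 and A2 are clear. Since $0\le\psi_j\le\psi_{j+1}\le2m$, the function $s\mapsto\psi_s(y)-\psi_s(x)$ is $2m$-Lipschitz. Hence $f(\cdot,y)$ is $(2m+1)$-Lipschitz, and A4 holds. Also $f(v_m,\cdot)=g\ge0$, so $v_m$ is a solution.

Next we check pseudo-monotonicity. The number $f(x,y)$ is a convex combination of terms $\psi_j(y)-\psi_j(x)$ with integers $j>u(x)$. Each such term either equals $g(y)-g(x)$ or is negative. Indeed, if $j\ge m$, then $\psi_j=g$. If $j<m$, then $x\notin T_j$, and $\psi_j-g$ is constant outside $T_j$. In this case the term equals $g(y)-g(x)$ when $y\notin T_j$, and equals $-\psi_j(x)<0$ when $y\in T_j$.

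Consequently, $f(x,y)\ge0$ implies $g(y)\ge g(x)$. By the same description of the terms, this implies $f(y,x)\le0$.

It remains to choose the path. We may assume that the method evaluates at $x_1,\dots,x_N$ and outputs $x_{N+1}=\hat x$. When $x_j$ is presented, the vertices $v_0,\dots,v_{j-1}$ have been fixed. Choose a child $v_j$ of $v_{j-1}$ whose component in $K\setminus\{v_{j-1}\}$ does not contain $x_j$.

Then $u(x_j)\le j-1$, and both $u(x_j)$ and $f(x_j,\cdot)$ are determined by $v_0,\dots,v_j$. The evaluation can thus be answered consistently with every continuation of the path. After $v_{N+1}$ has been chosen, complete the path arbitrarily.

Since $u(\hat x)\le N$, we have

$$\operatorname{gap}(\hat x)\ge f(v_m,\hat x)=g(\hat x)\ge N.$$

Moreover, $\psi_s(\hat x)\ge s-u(\hat x)$ for $0\le s\le m$, so

$$\operatorname{res}(\hat x)\ge-f(\hat x,v_m)=\psi_{u(\hat x)+1}(\hat x)\ge1.\qquad\square$$

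These trees are compact, so Δ-convergence in them is metric convergence. The bifunctions above therefore satisfy assumptions B1–B6 of Iusem and Mohebbi (2020), with $X=K$.

Thus, on subtrees of the infinite binary tree and under A1, A2 and A4, relative residual $\varepsilon$ takes $O(\ln^2(1/\varepsilon))$ evaluations for monotone bifunctions. For pseudo-monotone ones it takes at least a constant times $\varepsilon^{-1/2}$ in the worst case.

## 4 A regularized version of LMA and strong convergence

Since $K$ need not be compact, points whose gaps tend to zero need not have a convergent subsequence. We obtain strong convergence by combining LMA with the classical Tikhonov regularization (see Browder 1966).

In this section $\dim X\le n$ and $f$ satisfies A1–A4, with $M=R=1$. The regularized method, which we call LMAR, is as follows.

**1. Initialization:** Fix $u\in K$, and put $\varphi=d^2(\cdot,u)$ and $\gamma_j=2^{-j}$ for $j\ge1$.

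**2. Iterative step:** Define

$$f_j(x,y)=f(x,y)+\gamma_j\big(\varphi(y)-\varphi(x)\big),$$

and use Theorem 2.8 to find $x^j\in K$ with

$$f_j(y,x^j)\le\gamma_j^2\qquad\forall y\in K.\tag{4.1}$$

The function $\varphi$ is convex and 2-Lipschitz on $K$, so $f_j$ satisfies A1–A3 with constant 3. One evaluation of $f$ gives one evaluation of $f_j$.

**Proposition 4.1** *The iterates of LMAR satisfy $\operatorname{gap}(x^j)\le2\gamma_j$. The set $S(f,K)$ is nonempty, closed and convex.*

**Proof** Since $0\le\varphi\le1$, (4.1) gives $\operatorname{gap}(x^j)\le\gamma_j^2+\gamma_j\le2\gamma_j$. The gap is a supremum of convex 1-Lipschitz functions, so it is convex and 1-Lipschitz. By Lemma 1.2(ii) it attains its infimum, which is zero. By (1.2), its zero set is $S(f,K)$. □

**Theorem 4.2** *Assume that $\dim X\le n$ and that A1–A4 hold with $M=R=1$. Then the sequence $\{x^j\}$ generated by LMAR converges strongly to $P_{S(f,K)}(u)$, and*

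$$\operatorname{gap}(x^j)\le2^{1-j},\qquad\operatorname{res}(x^j)\le2^{(3-j)/2}.$$

*The points $x^1,\dots,x^j$ are obtained with at most $C_n\,j^{2n+1}$ evaluations, where $C_n$ depends only on $n$.*

**Proof** The two estimates follow from Proposition 4.1 and (1.2). By Theorem 2.8 with $\varepsilon=\gamma_i^2/3$, step $i$ takes at most $(208\,n^3\ln^2(36\cdot4^i))^n$ evaluations. Summing over $i\le j$ gives the stated count.

Let $x^*=P_{S(f,K)}(u)$. Taking $y=x^*$ in (4.1) and using $f(x^*,x^j)\ge0$, we obtain

$$\varphi(x^j)\le\varphi(x^*)+\gamma_j.\tag{4.2}$$

Suppose that $d(x^j,x^*)\ge r>0$ for infinitely many $j$. For these $j$, let $p^j$ be the midpoint of $x^j$ and $x^*$. Convexity of the gap, together with (1.1) and (4.2), gives

$$\operatorname{gap}(p^j)\le\gamma_j,\qquad\varphi(p^j)\le\varphi(x^*)+\frac{\gamma_j}2-\frac{r^2}4.$$

Hence the sets

$$\{y\in K:\operatorname{gap}(y)\le1/i,\ \ \varphi(y)\le\varphi(x^*)-r^2/8\},\qquad i\ge1,$$

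are nonempty. They are also bounded, closed, convex and decreasing, so they have a common point by Lemma 1.2(ii). This point is a solution which is closer to $u$ than $x^*$ is, a contradiction. Therefore $x^j\to x^*$. □

## References

- Anagnostides I, Farina G, Sandholm T, Zhang BH (2025) A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432
- Bačák M (2014) Convex analysis and optimization in Hadamard spaces. De Gruyter, Berlin
- Browder FE (1966) Existence and approximation of solutions of nonlinear variational inequalities. Proc Natl Acad Sci USA 56:1080–1086
- Criscitiello C, Boumal N (2023) Curvature and complexity: better lower bounds for geodesically convex optimization. In: Proceedings of the 36th Conference on Learning Theory. arXiv:2306.02959
- Criscitiello C, Kim J (2025) Horospherically convex optimization on Hadamard manifolds. Part I: analysis and algorithms. arXiv:2505.16970
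- Després LM, Pischke N (2026) On strongly quasiconvex pseudomonotone equilibrium problems in Hadamard spaces. arXiv:2606.27563
- Fan K (1972) A minimax inequality and applications. In: Shisha O (ed) Inequalities III. Academic Press, New York, pp 103–113
- Fan K, Glicksberg I, Hoffman AJ (1957) Systems of inequalities involving convex functions. Proc Am Math Soc 8:617–622
- Goodwin A, Lewis AS, López-Acedo G, Nicolae A (2024) Stochastic and incremental subgradient methods for convex optimization on Hadamard spaces. arXiv:2412.06730
- Grünbaum B (1960) Partitions of mass-distributions and of convex bodies by hyperplanes. Pac J Math 10:1257–1261
- Iusem AN, Mohebbi V (2020) Convergence analysis of the extragradient method for equilibrium problems in Hadamard spaces. Comput Appl Math 39:44
- Ivanov S (2014) On Helly's theorem in geodesic spaces. Electron Res Announc Math Sci 21:109–112
- Khatibzadeh H, Mohebbi V (2021) Monotone and pseudo-monotone equilibrium problems in Hadamard spaces. J Aust Math Soc 110:220–242
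- Kleiner B (1999) The local structure of length spaces with curvature bounded above. Math Z 231:409–456
- Kristály A, Li C, López-Acedo G, Nicolae A (2016) What do 'convexities' imply on Hadamard manifolds? J Optim Theory Appl 170:1068–1074
- Kumam P, Chaipunya P (2018) Equilibrium problems and proximal algorithms in Hadamard spaces. arXiv:1807.10900
- Lemaréchal C, Nemirovskii A, Nesterov Y (1995) New variants of bundle methods. Math Program 69:111–147
- Nemirovski A, Onn S, Rothblum UG (2010) Accuracy certificates for computational problems with convex structure. Math Oper Res 35:52–78
- Nemirovski AS, Yudin DB (1983) Problem complexity and method efficiency in optimization. Wiley, New York
- Rusciano A (2018) A Riemannian corollary of Helly's theorem. arXiv:1804.10738
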